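\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}

\title[Smoothing by the best approximation to $x^{-1}$]
{A short proof of the smoothing property of the best uniform polynomial approximation to $x^{-1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kraus, Vassilevski and Zikatanov proved a smoothing property for the polynomial of degree $m$ of best uniform approximation to $x^{-1}$ on $[\lambda/\kappa,\lambda]$, assuming a lower bound on $m$ in terms of $\kappa$ and a parameter $\omega\in(0,2)$. Under the same hypotheses we give a short proof, which consists of a geometric sum and an elementary inequality for products. It improves their coefficient $2\lambda/(\kappa+1)$ to the optimal value $2\lambda/(\kappa+1+2m\sqrt\kappa)$. Their theorem has a second form, with coefficient $2\lambda\ln^2m/m^2$, for a prescribed choice of $m$ and $\kappa>1+e\omega$. We determine exactly when this form is valid. It holds if $\omega\ge1$, and for each fixed $\omega$ if $\kappa$ is large, but it can fail for very small $\omega$.
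\end{abstract}

\maketitle

\section{Introduction}

The best uniform approximation to $x^{-1}$ by polynomials goes back to Chebyshev, and explicit formulas are given in \cite[p.~33]{Meinardus} and \cite{Rivlin}. Kraus, Vassilevski and Zikatanov \cite{KVZ} proposed to use it for relaxation in two-level methods. Let $q_m$ be the best approximation of degree at most $m$ on $[\lambda/\kappa,\lambda]$, where $\kappa>1$, and assume that
\begin{equation}\label{eq:cond}
\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m\le\frac{\omega}{\kappa-1}
\quad\text{for some }\omega\in(0,2).
\end{equation}
For symmetric positive definite (SPD) matrices $A$ and $D$ with $\|D^{-1/2}AD^{-1/2}\|\le\lambda$, the smoother and its symmetrization are
\begin{equation}\label{eq:R}
R=q_m(D^{-1}A)D^{-1},\qquad \bar R=2R-RAR.
\end{equation}
The main result of that paper, \cite[Theorem~4.5]{KVZ}, is the estimate
\begin{equation}\label{eq:smoothing}
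\frac{2-\omega}{2}\,\bv^T\bar R^{-1}\bv\le\bv^TR^{-1}\bv
\le c\,\bv^TD\bv+\frac{2}{2-\omega}\,\bv^TA\bv
\quad\text{for all }\bv,
\end{equation}
with $c=2\lambda/(\kappa+1)$. (Statements and numbering refer to the arXiv version.)

The proof in \cite{KVZ} quotes the formula of \cite{Meinardus} and converts it to another form. It then uses two trigonometric identities, a three-term recurrence, an argument based on Rolle's theorem, and an induction on the degree. Later work on this smoother \cite{BHRZ} refers to those estimates, and we know of no other proof.

Our proof has two steps. A geometric sum gives $q_m$, its error and its value at zero. The factorization of $1-xq_m(x)$ then gives both of the required bounds to the left of the interval. The only result we take from approximation theory is the alternation theorem. We obtain \eqref{eq:smoothing} with the smallest possible $c$, which is
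\begin{equation}\label{eq:gamma}
\gamma:=\frac{2\lambda}{\kappa+1+2m\sqrt\kappa}\le\frac{2\lambda}{\kappa+1}.
\end{equation}
The theorem in \cite{KVZ} also asserts \eqref{eq:smoothing} with $c=2\lambda\ln^2m/m^2$ when $m$ is chosen by \eqref{eq:degree} below. As printed, this assertion is false for some very small $\omega$. Because $\gamma$ is optimal, we obtain it in every case in which it is true. This includes $\omega=1$, the value used in the applications in \cite{KVZ}.

The ingredients are old. Truncating a geometric series so that the error is the real part of a unimodular function is a classical device, see \cite{Rivlin,GT}, and we claim no novelty for the formulas in Section~\ref{sec:best}. The location of the zeros of $1-xq_m(x)$ is already used in \cite[Lemma~3.1]{KVZ}, and the product inequality is that of Weierstrass. For other smoothers, Lottes \cite{Lottes} and D'Ambra et al.\ \cite{DAmbra} found smoothing constants determined by the slope of the residual polynomial at zero, as ours is. Our contribution is the short route to \eqref{eq:smoothing} and the optimal coefficient.

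Section~\ref{sec:best} constructs $q_m$, and Section~\ref{sec:bounds} bounds it on $(0,\lambda]$. Section~\ref{sec:two-level} contains the smoothing property, its logarithmic form, and the resulting two-level estimate. The proof of \eqref{eq:smoothing} consists of Theorem~\ref{thm:best}, Lemma~\ref{lem:bounds} and Theorem~\ref{thm:main}.

\section{Best uniform approximation to $x^{-1}$ on an interval}\label{sec:best}

Fix $\lambda>0$, $\kappa>1$ and an integer $m\ge0$, and set
\[
J=[\lambda/\kappa,\lambda],\qquad
a=\frac{\kappa+1}{\kappa-1},\qquad
\delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
E_0=\frac{\kappa-1}{2\lambda}.
\]
Then $0<\delta<1$, $\delta^{-1}+\delta=2a$ and $\delta^{-1}-\delta=4\sqrt\kappa/(\kappa-1)$. The affine change of variable
\[
s=a-E_0(a^2-1)\,x
\]
maps $J$ onto $[-1,1]$ and $0$ to $a$. The Chebyshev polynomials $T_k$ satisfy $T_k\bigl(\frac12(z+z^{-1})\bigr)=\frac12(z^k+z^{-k})$.

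We use Chebyshev's alternation theorem \cite{Meinardus} in the following form. Let $f$ be continuous on $J$ and let $q$ be a polynomial of degree at most $m$. If $f-q$ takes the values $\pm\max_J|f-q|$ with alternating signs at $m+2$ points of $J$, then $q$ is the unique best uniform approximation to $f$ of degree at most $m$.

\subsection{The polynomial and its error}

\begin{theorem}\label{thm:best}
The best uniform approximation to $x^{-1}$ on $J$ of degree at most $m$ is
\begin{equation}\label{eq:q}
q_m(x)=E_0\Bigl(a+\sum_{k=0}^{m-1}\delta^k\bigl[T_{k+1}(s)-\delta T_k(s)\bigr]\Bigr).
\end{equation}
The error $x^{-1}-q_m(x)$ has maximum modulus $E_0\delta^m$ on $J$ and vanishes at $m+1$ distinct points of $J$. Moreover, $q_m(0)=1/\gamma$.
\end{theorem}

\begin{proof}
Define $q_m$ by \eqref{eq:q}. For $x\in J$ write $s=\cos\theta$ with $0\le\theta\le\pi$, and put $z=e^{i\theta}$ and $b=(z-\delta)/(1-\delta z)$. Then
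\[
a+\re b=a+\frac{(1+\delta^2)s-2\delta}{1+\delta^2-2\delta s}
=a+\frac{as-1}{a-s}=\frac{a^2-1}{a-s}=\frac1{E_0x}.
\]
Taking real parts in the geometric sum $b=(z-\delta)\sum_{k=0}^{m-1}(\delta z)^k+(\delta z)^mb$ therefore gives
\begin{equation}\label{eq:error}
x^{-1}-q_m(x)=E_0\delta^m\re(z^mb).
\end{equation}
Now $z^mb=z^{m+1}(1-\delta\bar z)/(1-\delta z)$ has modulus one. Since $1-\delta z$ stays in the right half-plane, the argument $(m+1)\theta-2\arg(1-\delta z)$ of $z^mb$ runs continuously from $0$ to $(m+1)\pi$. Hence the error is at most $E_0\delta^m$ in modulus, takes the values $\pm E_0\delta^m$ alternately at $m+2$ points, and vanishes between any two consecutive ones. By the alternation theorem, $q_m$ is the best approximation.

At $x=0$ we have $T_k(s)=T_k(a)=\frac12(\delta^k+\delta^{-k})$, so each of the $m$ terms of the sum in \eqref{eq:q} equals $\frac12(\delta^{-1}-\delta)$. Thus $q_m(0)=(\kappa+1)/(2\lambda)+m\sqrt\kappa/\lambda=1/\gamma$.
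\end{proof}

\subsection{Closed form and three-term recurrence}

The following formulas are those of \cite[Theorem~2.1 and Algorithm~2.5]{KVZ}, where the variable is $t=-s$. They are not used below, but they follow at once from \eqref{eq:error}.

\begin{corollary}
Let $\tau=4\kappa/\bigl(\lambda(\sqrt\kappa+1)^2\bigr)$. For $m\ge1$,
\begin{align*}
1-xq_m&=\frac{\delta^m}{2(a^2-1)}\bigl[\delta^{-1}T_{m+1}(s)-2T_m(s)+\delta T_{m-1}(s)\bigr],\\
q_{m+1}-q_m&=\delta^2(q_m-q_{m-1})+\tau(1-xq_m).
\end{align*}
The starting values are $q_0=(\kappa+1)/(2\lambda)$ and $q_1=(\sqrt\kappa+1)^2/(2\lambda)-\kappa x/\lambda^2$.
\end{corollary}

\begin{proof}
It suffices to consider $x\in J$. For the first identity, insert $b=z^{-1}(z-\delta)^2/|1-\delta z|^2$ and $|1-\delta z|^2=2\delta E_0(a^2-1)x$ in \eqref{eq:error}. For the second, note that $z^2=2sz-1$. By \eqref{eq:error}, the errors $e_m=x^{-1}-q_m$ then satisfy $e_{m+1}=2\delta s\,e_m-\delta^2e_{m-1}$, and $2\delta s=1+\delta^2-\tau x$. The starting values are read from \eqref{eq:q}.
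\end{proof}

\section{Bounds for the polynomial on $(0,\lambda]$}\label{sec:bounds}

The next lemma is the scalar form of the smoothing property.

\begin{lemma}\label{lem:bounds}
If \eqref{eq:cond} holds, then for $0<x\le\lambda$,
\[
0<xq_m(x)\le1+\frac\omega2
\qquad\text{and}\qquad
\frac1{q_m(x)}\le\gamma+\frac{2x}{2-\omega}.
\]
\end{lemma}

\begin{proof}
For $x\in J$, Theorem~\ref{thm:best} and \eqref{eq:cond} give $|1-xq_m(x)|\le\lambda E_0\delta^m\le\omega/2$, which implies both claims.

Let $0<x<\lambda/\kappa$. The polynomial $1-xq_m(x)$ has degree at most $m+1$, equals $1$ at zero, and has $m+1$ distinct zeros $x_j\in J$. It is therefore equal to $\prod_j(1-x/x_j)$, and comparing linear terms gives $\sum_j1/x_j=q_m(0)=1/\gamma$. Since $0<x/x_j<1$,
\[
0<1-xq_m(x)=\prod_j\Bigl(1-\frac x{x_j}\Bigr)
\le\prod_j\Bigl(1+\frac x{x_j}\Bigr)^{-1}
\le\Bigl(1+\frac x\gamma\Bigr)^{-1}.
\]
That is, $x/(\gamma+x)\le xq_m(x)<1$, which again implies both claims.
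\end{proof}

\section{Application to two-level methods}\label{sec:two-level}

\subsection{The smoothing property}

\begin{theorem}\label{thm:main}
Let $A$ and $D$ be SPD with $\|D^{-1/2}AD^{-1/2}\|\le\lambda$, and assume \eqref{eq:cond}. Then the matrices $R$ and $\bar R$ in \eqref{eq:R} are SPD, and \eqref{eq:smoothing} holds with $c=\gamma$, hence also with $c=2\lambda/(\kappa+1)$. No $c<\gamma$ is valid for all such $A$ and $D$.
\end{theorem}

\begin{proof}
Write $q=q_m$. Choose $W$ with $W^TDW=I$ and $W^TAW=X=\operatorname{diag}(\xi_i)$, so that $0<\xi_i\le\lambda$. Then $R=Wq(X)W^T$ and $\bar R=Wq(X)\bigl(2I-Xq(X)\bigr)W^T$, and both are SPD by Lemma~\ref{lem:bounds}. In the coordinates $W^{-1}\bv$, the quadratic forms of $\bar R^{-1}$, $R^{-1}$, $D$ and $A$ are diagonal, with entries
\[
\frac1{q(\xi_i)\bigl(2-\xi_iq(\xi_i)\bigr)},\qquad\frac1{q(\xi_i)},\qquad1,\qquad\xi_i.
\]
The two inequalities in \eqref{eq:smoothing} are thus the two upper bounds of Lemma~\ref{lem:bounds}.

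For $A=\varepsilon D$ with $0<\varepsilon\le\lambda$, the second inequality reads $1/q(\varepsilon)\le c+2\varepsilon/(2-\omega)$. Letting $\varepsilon\to0$ gives $c\ge\gamma$.
\end{proof}

\subsection{Dependence on the degree}

The second form of the estimate in \cite{KVZ} is stated under the following conditions (see \cite[(3.10)]{KVZ} and the paragraph preceding it):
\begin{equation}\label{eq:degree}
L:=\ln\frac{\kappa-1}{\omega}>1,\qquad
\frac{\sqrt\kappa+1}{2}\,L\le m\le1+\frac{\sqrt\kappa+1}{2}\,L.
\end{equation}
They force $m\ge2$. They also imply \eqref{eq:cond}, because $\delta\le e^{-2/(\sqrt\kappa+1)}$.

\begin{corollary}\label{cor:log}
Let $\omega\in(0,2)$, assume \eqref{eq:degree}, and put $\ell=1+\ln(m^2/\omega)$. Let $A$ and $D$ range over the matrices allowed in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] The estimate \eqref{eq:smoothing} holds with $c=\lambda\ell/m^2$.
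\item[(b)] It holds with $c=2\lambda\ln^2m/m^2$ for all $A$ and $D$ if and only if
\begin{equation}\label{eq:criterion}
m^2/\ln^2m\le\kappa+1+2m\sqrt\kappa.
\end{equation}
\item[(c)] Condition \eqref{eq:criterion} holds whenever $\ell\le2\ln^2m$, and hence for each fixed $\omega$ once $\kappa$ is large enough. If $\omega\ge1$, it always holds.
\end{itemize}
\end{corollary}

\begin{proof}
If $\sqrt\kappa\le m$, then $1+L\le\ell$, so $m\le\sqrt\kappa\,(1+L)\le\sqrt\kappa\,\ell$. If $\sqrt\kappa>m$, then $m\le\sqrt\kappa\,\ell$ because $\ell>1$. In both cases $\gamma\le\lambda/(m\sqrt\kappa)\le\lambda\ell/m^2$, which proves (a).

Condition \eqref{eq:criterion} says that $\gamma\le2\lambda\ln^2m/m^2$, so (b) follows from Theorem~\ref{thm:main}.

The first claim in (c) follows from $\gamma\le\lambda\ell/m^2$ and the fact that $m\to\infty$ as $\kappa\to\infty$. Now let $\omega\ge1$. For $m\ge4$ we have $\ln m>(1+\sqrt3)/2$, so $\ell\le1+2\ln m\le2\ln^2m$. For $m=2,3$ the left side of \eqref{eq:criterion} is less than $9$, while the right side exceeds $10$ because $\kappa>1+e$.
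\end{proof}

\begin{remark}
Some restriction on $\omega$ is necessary. The values $\kappa=9$, $m=200$, $\omega=8e^{-100}$ satisfy \eqref{eq:degree}, but $m^2/\ln^2m>1400$ and $\kappa+1+2m\sqrt\kappa=1210$. For these values, \eqref{eq:smoothing} with $c=2\lambda\ln^2m/m^2$ fails when $A=\varepsilon D$ and $\varepsilon$ is small. Part~(a) is a substitute that is valid for every $\omega\in(0,2)$. For fixed $\omega$ it is of order $\lambda\ln m/m^2$, and so gains a logarithm.
\end{remark}

\subsection{Two-level convergence}

For completeness we deduce the convergence estimate by the standard argument, cf.\ \cite{McCormick,FVZ}. For SPD $M$ write $\|\bv\|_M^2=\bv^TM\bv$. Let $\pi_A$ be the $A$-orthogonal projection onto a proper subspace $V_H$. The two-level error operator and preconditioner are
\[
E_{\rm TL}=(I-RA)(I-\pi_A),\qquad B=(I-E_{\rm TL}E_{\rm TL}^*)A^{-1},
\]
where the adjoint is taken in the $A$-inner product.

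\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main} with $\omega=1$, suppose that for every $\bv$ there is $\bv_H\in V_H$ with $\|\bv-\bv_H\|_D^2\le c_1\|\bv\|_A^2$ and $\|\bv-\bv_H\|_A^2\le c_2\|\bv\|_A^2$. Then
\[
\bv^TA\bv\le\bv^TB^{-1}\bv\le K\,\bv^TA\bv,\qquad K=2\gamma c_1+4c_2.
\]
\end{corollary}

\begin{proof}
Let $\bw\ne0$ be $A$-orthogonal to $V_H$, and let $\bw_H$ be its approximation. By Theorem~\ref{thm:main}, $\|\bw-\bw_H\|_{\bar R^{-1}}^2\le K\|\bw\|_A^2$. The Cauchy--Schwarz inequality then gives
\[
\|\bw\|_A^2=(A\bw)^T(\bw-\bw_H)\le\sqrt K\,\|A\bw\|_{\bar R}\,\|\bw\|_A.
\]
Therefore $\|(I-RA)\bw\|_A^2=\|\bw\|_A^2-\|A\bw\|_{\bar R}^2\le(1-1/K)\|\bw\|_A^2$. Thus $\|E_{\rm TL}\|_A^2\le1-1/K$, and the spectrum of $BA$ lies in $[1/K,1]$.
\end{proof}

In the finite element setting of \cite[Section~4.2]{KVZ}, and under the approximation and stability assumption made there, one has $c_1=c_Mc_{as}(H/h)^2$, $c_2=c_{as}$ and $\lambda\le n_z$ in the notation of that paper. Hence
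\[
K\le4c_{as}\left[\frac{c_Mn_z}{\kappa+1+2m\sqrt\kappa}\Bigl(\frac Hh\Bigr)^2+1\right],
\]
which implies the spectral equivalence stated there.

\end{document}
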